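\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Chat}{\widehat C}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\re}{\operatorname{Re}}

\title{Optimal Stabilization Prefactors\\ via Partial Fractions and Cramer's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite-dimensional system $\dot x=Ax+Bu$, let $\Chat(\delta)$ be the
infimum of the constants $C$ such that
$\norm{e^{(A+BK)t}}\le Ce^{-\delta t}$, $t\ge0$, for some constant feedback
$K$. Quan and Wang proved that, for a controllable pair with largest
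controllability index $\mu$, $\Chat(\delta)\asymp\delta^{\mu-1}$ as
$\delta\to+\infty$. We give a short proof that starts from the Kalman rank
condition and uses no canonical form, pole-placement theorem, Gramian or
Lyapunov equation. The feedback is obtained by choosing closed-loop
eigenvectors of maximal volume among the columns of $(A/\delta+kI)^{-1}B$,
$1\le k\le\mu$. Partial fractions and Cramer's rule bound their condition
number. With the Jordan form, we also recover the companion theorem of Quan
and Wang for stabilizable pairs that are not controllable.
\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. We study the system
\[
    \dot x(t)=Ax(t)+Bu(t),\qquad t\ge0,
\]
under feedbacks $u=Kx$. Vectors carry the Euclidean norm and matrices the
induced norm. We write $f\asymp g$ if $cg\le f\le Cg$, with constants
$c,C>0$, on the indicated range.

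\medskip
\noindent{\bf Motivation and significance}
Fast decay may come at the cost of a large transient. Following Quan and
Wang~\cite{QW}, we measure this cost at a rate $\delta>0$ by
\[
    C(\delta,K):=\sup_{t\ge0}e^{\delta t}\norm{e^{(A+BK)t}}\in[1,+\infty],
    \qquad
    \Chat(\delta):=\inf_{K\in\R^{m\times n}}C(\delta,K).
\]
The number $\Chat(\delta)$ is the \emph{optimal stabilization prefactor},
and $\delta$ is \emph{achievable} if it is finite. The paper \cite{QW} finds
the order of $\Chat$ at the upper end of the range of achievable rates. For
controllable pairs, its proof rests on Brunovsk\'y's classification up to
feedback equivalence~\cite{Brunovsky}. Our purpose is to show that this
structure theory is unnecessary: one rank condition and elementary linear
algebra suffice.

\medskip
\noindent{\bf Main results}
The two theorems below are those of \cite{QW}; our contribution is their
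proof. The largest controllability index of a controllable pair is
\[
    \mu:=\min\{j\ge1:\rank[B,AB,\ldots,A^{j-1}B]=n\}.
\]
This formula is all we use about it.

\begin{theorem}\label{thm:one}
For every controllable pair $(A,B)$ there are $c_0,C_0,\delta_0>0$,
determined by the pair, such that
\begin{equation}\label{eq:one}
    c_0\delta^{\mu-1}\le\Chat(\delta)\le C_0\delta^{\mu-1},
    \qquad\delta\ge\delta_0.
\end{equation}
In particular, $\log\Chat(\delta)/\log\delta\to\mu-1$ as
$\delta\to+\infty$. When $\mu=1$, that is, when $\rank B=n$, one has
$\Chat(\delta)=1$ for all $\delta>0$.
\end{theorem}

\begin{remark}
$(i)$ The proof gives the explicit values $c_0=\norm{A^{\mu-1}}^{-1}$ and
$\delta_0=\max\{1,2\norm A\}$.

$(ii)$ We work in the original coordinates and make no rank assumption on
$B$. There is thus no need to remove redundant inputs, to construct
controllability chains, or to transfer the prefactor between equivalent
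systems. The upper bound comes from a single matrix whose columns are
candidate eigenvectors. Partial fractions give it a right inverse of size
$O(\delta^{\mu-1})$, and Cramer's rule passes this bound to a square
submatrix.
\end{remark}

Now let $(A,B)$ be stabilizable but not controllable. Its uncontrollable
block $A_{\rm u}$, recalled in Section~\ref{sec:prelim}, is Hurwitz. Put
\[
    \delta_*:=-\max\{\re\lambda:\lambda\in\sigma(A_{\rm u})\}>0,
\]
and let $q$ be the maximal size of the complex Jordan blocks of $A_{\rm u}$
with eigenvalue on the line $\re\lambda=-\delta_*$.

\begin{theorem}\label{thm:two}
For every stabilizable pair $(A,B)$ that is not controllable there are
$c_0,C_0,\varepsilon_0>0$, determined by the pair, such that
\begin{equation}\label{eq:two}
    c_0(\delta_*-\delta)^{-(q-1)}\le\Chat(\delta)
    \le C_0(\delta_*-\delta)^{-(q-1)},
    \qquad0<\delta_*-\delta\le\varepsilon_0.
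\end{equation}
In particular, $\log\Chat(\delta)/\log(1/(\delta_*-\delta))\to q-1$ as
$\delta\uparrow\delta_*$. All rates in $(0,\delta_*)$ are achievable, no
larger rate than $\delta_*$ is, and $\Chat(\delta_*)<+\infty$ exactly when
$q=1$.
\end{theorem}

\begin{remark}
Here we keep the strategy of \cite{QW} and shorten it. Comparing Jordan
blocks replaces the estimates of the off-diagonal block of the semigroup,
and all assertions follow from the single inequality \eqref{eq:compare}.
\end{remark}

\noindent{\bf Related work}
That fast decay forces large transients is the classical peak effect; see
Izmailov~\cite{Izmailov}. Our lower bound uses the mechanism of \cite{QW},
namely a chain of relations that the feedback cannot alter. Huang, Quan and
Wang~\cite{HQW} expressed this mechanism for the Schr\"odinger equation
through a test function whose iterates are annihilated by $B^*$.
Proposition~\ref{prop:lower} is the finite-dimensional counterpart, with
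repeated integration in place of their formula for negative powers. We claim
no new idea for it.

The main simplification concerns the upper bound. Cheng, Guo, Lin and
Wang~\cite{CGLW} obtained a polynomial bound by reduction to one input and
a canonical form. The sharp exponent is obtained in \cite{QW} by stabilizing
and rescaling the Brunovsk\'y form. As noted there, it also follows from the
bounds of Li, Zhou and Cao~\cite{LZC} for a parametric Lyapunov equation.
Weighted Gramians, as used in \cite{HQW}, offer a related route, which needs
a small-time controllability estimate of the kind proved by
Seidman~\cite{Seidman}. Our argument requires none of these results.

Its ingredients are nevertheless known. Defining a feedback by prescribing
eigenvectors is Moore's method~\cite{Moore}. The spans of the admissible
eigenvectors are studied in \cite{PFN}, and the conditioning of eigenvector
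matrices in \cite{MX}. The closest estimate we know is that of Xiang, Xiao
and Zhang~\cite[Section~3.3]{XXZ}, who treat a single-input diagonal system
by inverting a Cauchy matrix of resolvent vectors. Selecting a basis of
maximal volume is the device behind Auerbach's lemma, and is standard in
matrix approximation~\cite{GT}. Determinant maximization also appears in
algorithms for robust pole assignment~\cite{TY}. We have not found these
ingredients combined to give the exponent $\mu-1$ for general multi-input
pairs.

Section~\ref{sec:prelim} collects the linear algebra we need.
Theorem~\ref{thm:one} is proved in Section~\ref{sec:one}, and
Theorem~\ref{thm:two} in Section~\ref{sec:two}. Section~\ref{sec:example}
shows why the choice of eigenvectors matters. The appendix proves a standard
estimate for matrix exponentials.

\section{Preliminaries}\label{sec:prelim}

\subsection{Columns of maximal volume}

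The following lemma is the only preparation for Theorem~\ref{thm:one}.

\begin{lemma}\label{lem:volume}
Let $X\in\R^{n\times N}$ and $Y\in\R^{N\times n}$ satisfy $XY=I$. Then some
$n$ columns of $X$ form an invertible matrix $V$ with
$\norm{V^{-1}}\le\sqrt{nN}\,\norm Y$.
\end{lemma}

\begin{proof}
Choose $n$ columns for which $|\det V|$ is largest. This determinant is
nonzero because $\rank X=n$. By Cramer's rule, each entry of $V^{-1}X$ equals
$\det V'/\det V$, where $V'$ arises from $V$ by replacing one column with a
column of $X$. By maximality, these entries have modulus at most $1$. Hence
$\norm{V^{-1}X}\le\sqrt{nN}$, and it remains to write $V^{-1}=(V^{-1}X)Y$.
\end{proof}

\subsection{The uncontrollable block and Jordan growth}

This subsection serves Theorem~\ref{thm:two} only. The subspace
$\mathcal R:=\Ran[B,AB,\ldots,A^{n-1}B]$ contains $\Ran B$ and is
$A$-invariant by the Cayley--Hamilton theorem. In an orthonormal basis that
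begins with a basis of $\mathcal R$, and with $K=(K_{\rm c},K_{\rm u})$, we
therefore have
\begin{equation}\label{eq:kalman}
    A=\begin{pmatrix}A_{\rm c}&*\\0&A_{\rm u}\end{pmatrix},\qquad
    B=\begin{pmatrix}B_{\rm c}\\0\end{pmatrix},\qquad
    A+BK=\begin{pmatrix}A_{\rm c}+B_{\rm c}K_{\rm c}&*\\0&A_{\rm u}\end{pmatrix}.
\end{equation}
This change of basis preserves norms. The pair $(A_{\rm c},B_{\rm c})$ is
controllable by the definition of $\mathcal R$. The block $A_{\rm u}$
represents the map induced by $A$ on $\R^n/\mathcal R$, so its Jordan form is
independent of the basis. If some $A+BK$ is Hurwitz, then so is $A_{\rm u}$.

\begin{lemma}\label{lem:jordan}
Let $M$ be a square matrix, let $\alpha$ be the largest real part of its
eigenvalues, and let $d$ be the maximal size of its Jordan blocks with
$\re\lambda=\alpha$. Then, with constants depending on $M$,
\[
    \norm{e^{Mt}}\asymp(1+t)^{d-1}e^{\alpha t},\qquad t\ge0.
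\]
\end{lemma}

The short proof is recalled in Section~\ref{sec:appendix}.

\section{Proof of Theorem~\ref{thm:one}}\label{sec:one}

\begin{proposition}[Lower bound]\label{prop:lower}
If $(A,B)$ is controllable, then $A^{\mu-1}\ne0$ and
\[
    C(\delta,K)\ge\frac{\delta^{\mu-1}}{\norm{A^{\mu-1}}},
    \qquad\delta>0,\quad K\in\R^{m\times n}.
\]
\end{proposition}

\begin{proof}
Put $r:=\mu-1$. For $r=0$ the claim is $C(\delta,K)\ge1$, so let $r\ge1$.
Since $\mu$ is minimal, $A^rB\ne0$, and there is a unit vector $w$ with
$w^\top A^jB=0$ for $0\le j<r$. We may assume that $C:=C(\delta,K)$ is
finite. The functions
\[
    f_j(t):=w^\top A^je^{(A+BK)t}w,\qquad0\le j\le r,
\]
satisfy $|f_j(t)|\le\norm{A^j}Ce^{-\delta t}$. For $j<r$ we have
$w^\top A^j(A+BK)=w^\top A^{j+1}$, so $f_j'=f_{j+1}$ and
$f_j(t)=-\int_t^\infty f_{j+1}(s)\,ds$. Integrating the bound on $f_r$ in
this way $r$ times gives $1=f_0(0)\le\norm{A^r}C\delta^{-r}$.
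\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
If $(A,B)$ is controllable, there is a constant $C_0$ with the following
property. For every $\delta\ge\delta_0:=\max\{1,2\norm A\}$, some
$K\in\R^{m\times n}$ satisfies
\[
    \sigma(A+BK)\subset\{-\delta,-2\delta,\ldots,-\mu\delta\},
    \qquad C(\delta,K)\le C_0\delta^{\mu-1}.
\]
\end{proposition}

\begin{proof}
Constants in $O(\cdot)$ depend only on $(A,B)$. Put $S:=A/\delta$, so that
$\norm S\le1/2$ and $\norm{(S+kI)^{-1}}\le2$ for $k\ge1$. Define
\[
    X:=\bigl[(S+I)^{-1}B,\ (S+2I)^{-1}B,\ \ldots,\ (S+\mu I)^{-1}B\bigr],
    \qquad\norm X=O(1).
\]

\smallskip
\noindent\emph{A right inverse of $X$.}
Let $p(z):=(z+1)(z+2)\cdots(z+\mu)$. For $0\le j<\mu$, expand
$z^j/p(z)=\sum_{k=1}^\mu c_{jk}/(z+k)$ in partial fractions. The real numbers
$c_{jk}$ do not depend on $\delta$. Substituting $S$ for $z$ gives
\[
    p(S)^{-1}A^jB=\delta^j\sum_{k=1}^\mu c_{jk}(S+kI)^{-1}B.
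\]
Thus $\Gamma:=[B,AB,\ldots,A^{\mu-1}B]$ satisfies $p(S)^{-1}\Gamma=XZ$, where
$Z$ has blocks $c_{jk}\delta^jI_m$ and so $\norm Z=O(\delta^{\mu-1})$. Since
$\rank\Gamma=n$, we may fix $L$, independent of $\delta$, with $\Gamma L=I$.
Then $Y:=ZL\,p(S)$ satisfies $XY=I$, and $\norm Y=O(\delta^{\mu-1})$ because
$\norm{p(S)}=O(1)$.

\smallskip
\noindent\emph{The feedback.}
By Lemma~\ref{lem:volume}, some $n$ columns of $X$ form a matrix $V$ with
$\norm{V^{-1}}=O(\delta^{\mu-1})$. Also $\norm V\le\norm X=O(1)$. Each column
of $V$ has the form $v=(S+kI)^{-1}Be_i$, with $1\le k\le\mu$ and $e_i$ a
coordinate vector of $\R^m$. Equivalently,
\[
    Av-\delta Be_i=-k\delta v.
\]
These columns form a basis of $\R^n$, so we can define $K$ on them by
$Kv:=-\delta e_i$. Then $A+BK=-\delta VDV^{-1}$, where $D$ is diagonal with
diagonal entries in $\{1,\ldots,\mu\}$. Consequently
\[
    C(\delta,K)=\sup_{t\ge0}e^{\delta t}\norm{Ve^{-\delta Dt}V^{-1}}
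    \le\norm V\norm{V^{-1}}=O(\delta^{\mu-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The two propositions give \eqref{eq:one}, and the limit follows on taking
logarithms. If $\mu=1$, choose $L$ with $BL=I$. For any $\delta>0$, the
feedback $K=-L(A+\delta I)$ gives $A+BK=-\delta I$, so $C(\delta,K)=1$, the
least possible value.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{sec:two}

\begin{proof}
We use the coordinates of \eqref{eq:kalman}.

\smallskip
\noindent\emph{Lower bound.}
For every $K$, the matrix $e^{A_{\rm u}t}$ is a block of $e^{(A+BK)t}$.
Lemma~\ref{lem:jordan} therefore gives $c>0$, independent of $K$, such that
\[
    \norm{e^{(A+BK)t}}\ge\norm{e^{A_{\rm u}t}}
    \ge c(1+t)^{q-1}e^{-\delta_*t},\qquad t\ge0.
\]

\smallskip
\noindent\emph{Upper bound.}
Apply Proposition~\ref{prop:upper} to $(A_{\rm c},B_{\rm c})$ with a large
rate, and fix $K_{\rm c}$ such that all eigenvalues of
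$A_{\rm c}+B_{\rm c}K_{\rm c}$ are less than $-\delta_*$. Put
$M:=A+B(K_{\rm c},0)$. If $\mathcal R=\{0\}$, simply put $M:=A=A_{\rm u}$.
The largest real part of an eigenvalue of $M$ is $-\delta_*$. When
$\re\lambda=-\delta_*$, the block triangular matrix $(M-\lambda I)^j$ has an
invertible upper left block, so
\[
    \dim\ker(M-\lambda I)^j=\dim\ker(A_{\rm u}-\lambda I)^j,\qquad j\ge1.
\]
Hence $M$ and $A_{\rm u}$ have the same Jordan blocks at $\lambda$.
Lemma~\ref{lem:jordan} now yields
$\norm{e^{Mt}}\le C(1+t)^{q-1}e^{-\delta_*t}$ for $t\ge0$.

\smallskip
\noindent\emph{Conclusion.}
With $g(\varepsilon):=\sup_{t\ge0}(1+t)^{q-1}e^{-\varepsilon t}\in[1,+\infty]$,
the two bounds give
\begin{equation}\label{eq:compare}
    c\,g(\delta_*-\delta)\le\Chat(\delta)\le C\,g(\delta_*-\delta),
    \qquad\delta>0.
\end{equation}
The function $g$ is finite for $\varepsilon>0$ and infinite for
$\varepsilon<0$, and $g(0)$ is finite exactly when $q=1$. This identifies the
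achievable rates. For $0<\varepsilon\le1$,
\[
    e^{-1}\varepsilon^{-(q-1)}\le g(\varepsilon)\le g(1)\,\varepsilon^{-(q-1)}.
\]
Indeed, the first inequality follows by taking $t=1/\varepsilon$, and the
second from $1+t\le(1+\varepsilon t)/\varepsilon$. This proves
\eqref{eq:two} with $\varepsilon_0=\min\{1,\delta_*/2\}$, and the limit again
follows on taking logarithms.
\end{proof}

\section{Example}\label{sec:example}

An arbitrary basis among the columns of $X$ need not give the optimal order.
Let $\delta\ge2$ and $h:=1/\delta$, and take
\[
    A=\begin{pmatrix}0&0&0\\1&0&0\\0&1&0\end{pmatrix},\quad
    B=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\quad
    X=[v_1,v_2,v_3,v_4]=
    \begin{pmatrix}
        1&0&1/2&0\\
        -h&1&-h/4&1/2\\
        h^2&-h&h^2/8&-h/4
    \end{pmatrix}.
\]
Here $\mu=2$, and Proposition~\ref{prop:lower} gives
$\Chat(\delta)\ge\delta$. Deleting $v_1,v_2,v_3,v_4$ in turn leaves
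determinants of modulus $h/8,\ h^2/8,\ h/4,\ h^2/8$. The basis of maximal
volume is therefore $(v_1,v_2,v_4)$.

For $v\in\{v_3,v_4\}$, the feedback built on the basis $(v_1,v_2,v)$ assigns
the eigenvalues $-\delta,-\delta,-2\delta$. The vector $\ell=(0,h,1)^\top$ is
orthogonal to $v_1$ and $v_2$, so
\[
    e^{\delta t}e^{(A+BK)t}=I-(1-e^{-\delta t})\frac{v\ell^\top}{\ell^\top v}.
\]
We have $\ell^\top v_4=h/4$ and $\ell^\top v_3=-h^2/8$. Thus, as
$\delta\to+\infty$, the basis of maximal volume gives
$C(\delta,K)\sim2\delta$, whereas $(v_1,v_2,v_3)$ gives
$C(\delta,K)\sim4\delta^2$ with the same closed-loop spectrum.

\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:jordan}]
Let $J=T^{-1}MT$ be the complex Jordan form. By equivalence of norms,
$\norm{e^{Mt}}$ is comparable to the largest modulus of an entry of $e^{Jt}$.
A block of size $s$ with eigenvalue $\lambda$ contributes the moduli
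$t^le^{t\re\lambda}/l!$ for $0\le l<s$. Each is
$O((1+t)^{d-1}e^{\alpha t})$, since either $\re\lambda<\alpha$, or
$\re\lambda=\alpha$ and $l\le d-1$. A block of size $d$ with
$\re\lambda=\alpha$ contributes both $e^{\alpha t}$ and
$t^{d-1}e^{\alpha t}/(d-1)!$. These give the lower bound for $t\le1$ and
$t\ge1$, respectively.
\end{proof}

\end{document}
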